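# A Nearly Tight Lower Bound for Ordered Generalized Assignment under the Satisfiability Hypothesis

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the generalized assignment problem with fixed profits, an item has a single profit but its size depends on the bin. An instance $I$ is *ordered* if all bins rank the items by size in the same way. This is the only property of the multiple knapsack problem (MKP) that the item-guessing step of Chekuri and Khanna uses.

Our main result assumes the Satisfiability Hypothesis, that 3SAT with $N$ clauses needs time $2^{N^{1-o(1)}}$. For every $\zeta>0$, it rules out a $(1-\epsilon)$-approximation for ordered instances in time $2^{\mathrm{poly}(1/\epsilon)}|I|^{O((1/\epsilon)^{1-\zeta})}$. This holds even if all capacities are equal and every size is within a factor $1+O(\epsilon)$ of the item's profit. We nearly match the bound with a PTAS that runs in time $|I|^{O((1/\epsilon)\log(1/\epsilon))}$. If the items split into $w$ ordered sets, the corresponding exponents are $(w/\epsilon)^{1-\zeta}$ and $O((w/\epsilon)\log(1/\epsilon))$.

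The hypothesis is also necessary. If it fails, there is a randomized scheme with running time $2^{\mathrm{poly}(w/\epsilon)}\mathrm{poly}(|I|)$.

## 1 Introduction

This paper concerns the following packing problem.

*Generalized Assignment Problem (GAP) with Fixed Profits:*

INSTANCE: There are $m$ bins and $n$ items. Bin $j$ has capacity $c(j)$. Item $i$ has profit $p(i)$ and occupies size $s(i,j)$ if placed in bin $j$. All numbers are non-negative rationals.

OBJECTIVE: Place some of the items in the bins, within the capacities, so as to maximize their total profit.

Write $i\preceq i'$ if $s(i,j)\le s(i',j)$ for every bin $j$. The *width* of an instance is the least number of $\preceq$-chains that partition the items. Such a partition can be found by bipartite matching. We call instances of width one *ordered*, and we write $|I|$ for the encoding length of an instance $I$.

The multiple knapsack problem (MKP), where sizes do not depend on the bin, is ordered. It remains so if each bin adds its own overhead to every item, refuses items above its own size limit, or rounds sizes up to its own list of standard boxes.

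Chekuri and Khanna [3] gave a PTAS for MKP. They also showed that the problem becomes APX-hard once sizes may vary between bins by a factor $1+\delta$. They suggested that MKP is the most general case of GAP to escape APX-hardness, and that rounding it requires logarithmically many values. Finally, they asked for a scheme whose exponent does not depend on $\epsilon$. Jansen [12] obtained one with running time $2^{O(\epsilon^{-1}\log^4(1/\epsilon))}+\mathrm{poly}(|I|)$.

The first half of the scheme in [3] guesses and rounds the items, and it does so only by exchanging an item for a smaller one. It therefore applies to every ordered instance. We ask whether the PTAS, and its later speed-up, reach as far as this idea does.

**Results** The PTAS extends to ordered instances, but under the following hypothesis of Stearns and Hunt [18] the speed-up does not.

*Satisfiability Hypothesis (SH):* For no $\zeta>0$ can 3SAT with $N$ clauses be solved in time $2^{O(N^{1-\zeta})}$.

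Under SH, we show that no scheme for instances of width $w$ runs in time
$$2^{\mathrm{poly}(w/\epsilon)}\,|I|^{O((w/\epsilon)^{1-\zeta})}$$
for any $\zeta>0$ (Theorem 1). The bound holds already for $w=1$. The hard instances arise from multiple subset sum with equal bins by increasing some sizes by a factor $1+O(\epsilon)$.

We complement this with a deterministic scheme that runs in time $|I|^{O((w/\epsilon)\log(1/\epsilon))}$ (Theorem 2). So under SH, among schemes whose leading factor is at most $2^{\mathrm{poly}(w/\epsilon)}$, the best exponent is $(w/\epsilon)^{1\pm o(1)}$. Figure 1 shows the resulting boundary.

| Instances | Upper bound | Lower bound |
|---|---|---|
| MKP | $2^{\tilde O(1/\epsilon)}+\mathrm{poly}$ [12] | no FPTAS unless P = NP [3] |
| ordered | PTAS with exponent $\tilde O(1/\epsilon)$ | under SH, no exponent $O((1/\epsilon)^{1-\zeta})$ with leading factor $2^{\mathrm{poly}(1/\epsilon)}$ |
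| width $\log^\alpha n$, fixed $\alpha>0$ | quasi-polynomial time scheme | no PTAS under SH |
| any width | constant factor [9, 17] | APX-hard [3] |

Figure 1: GAP with fixed profits. The two middle rows are proved here.

We also show that the assumption cannot be weakened. If SH fails, there is a randomized scheme with running time $2^{\mathrm{poly}(w/\epsilon)}\mathrm{poly}(|I|)$ (Theorem 3). For randomized algorithms, our lower bound is thus *equivalent* to SH.

**Related work** The strongest earlier running time bound that we know for approximating MKP is due to Jansen, Land and Land [13]. It excludes time $2^{o(1/\epsilon)}\mathrm{poly}(|I|)$ under the exponential time hypothesis (ETH). By [12], no bound for MKP can force the exponent of $|I|$ to grow. Doron-Arad, Kulik and Manurangsi [6] give conditional bounds on the exponent for multidimensional knapsack, which is not a special case of GAP.

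ETH has recently been reported to be false. We follow [15] in using SH instead and in combining it with Dinur's PCP theorem [5]. Our proofs use neither ETH nor its refutation. However, Theorem 3 also shows that a $2^{o(N)}$ algorithm for 3SAT gives a randomized scheme with running time $f(w,\epsilon)\mathrm{poly}(|I|)$ for some $f$. This is why our lower bound restricts the leading factor. The correspondence between 3SAT and instances exponentially larger resembles the miniaturization studied by Chen and Grohe [4].

Caprara, Kellerer and Pferschy [2] used total orders and bounded width to obtain approximation schemes for vector packing. In our reduction, the items that block whole bins come from the hardness proofs in [3]. Geometrically growing multiplicities were used by Eisenbrand, Pálvölgyi and Rothvoß [7] in a lower bound for rounding the bin packing LP.

**Organization** The lower bound is in Section 2 and the approximation scheme in Section 3. Section 4 reduces the problem back to 3SAT.

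## 2 A Lower Bound for Ordered Instances

In a usual reduction to GAP, each bin has a few favorite items that are smaller there than elsewhere. The bins then disagree about the order. We restore the order by cutting each item into equal pieces, slightly more pieces for each successive item. If the discount for a favorite is $\Theta(\epsilon)$, the number of pieces need only grow by a factor $1+\Theta(\epsilon)$ per item. A chain of $n$ pieces then encodes about $\epsilon^{-1}\log n$ unrelated items.

### 2.1 A Covering Problem

We use the following form of the nearly linear PCP theorem [5], with the degree reduction of [16]. There are constants $\Delta\ge3$ and $\eta_0>0$ and a polynomial time map from 3CNF formulas with $N$ clauses to 3CNF formulas with $N'\le N\,\mathrm{polylog}\,N$ clauses. Each variable of the output occurs in at most $\Delta$ clauses. Satisfiable formulas stay satisfiable. If the input is unsatisfiable, every assignment violates at least $\eta_0N'$ clauses of the output.

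**Lemma 2.1** *There are constants $k\ge2$ and $\eta>0$ with the following property. From a 3CNF formula with $N$ clauses we can compute, in polynomial time, $m$ subsets of size $k$ of a universe of size $kq$, where $q\le m\le7q$ and $q\le N\,\mathrm{polylog}\,N$, such that*

- *if the formula is satisfiable, some $q$ of the sets partition the universe, and*
- *otherwise, any $q$ of the sets leave at least $\eta q$ elements uncovered.*

**Proof.** Apply the PCP theorem. Call the variables and clauses of the new formula *owners*, and let $q\le4N'$ be their number. Put $k=\Delta+1$. For each occurrence of a variable $x$ in a clause $C$, create two elements $(C,x,0)$ and $(C,x,1)$. An owner involved in $r$ occurrences also gets $k-r\ge1$ private elements. There are $kq$ elements in all.

A variable $x$ has one set for each value $b$. It consists of the private elements of $x$ and all elements $(C,x,1-b)$. A clause $C$ has one set for each satisfying assignment $a$ of its variables. It consists of the private elements of $C$ and all elements $(C,x,a(x))$. A satisfying assignment of the formula selects $q$ sets that partition the universe.

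Suppose that $q$ chosen sets leave $z$ elements uncovered. At most $z$ owners have no chosen set, and hence at most $z$ have more than one. Call these owners exceptional. Give every other variable the value of its chosen set, and set the exceptional variables arbitrarily.

At most $2z\Delta$ clauses are exceptional or contain an exceptional variable. If any other clause $C$ is violated, its chosen assignment disagrees with the value $b$ of one of its variables $x$. Then $(C,x,b)$ is uncovered. So at most $(2\Delta+1)z$ clauses are violated, and we may take $\eta=\eta_0/(8\Delta+4)$. □

### 2.2 Ordering the Items

Fix positive integers $g$ and $w$. Define $n_0=g$ and $n_{t+1}=\lceil(1+1/g)n_t\rceil$. Since $n_t\ge g$, we have $n_{t+1}\le(1+2/g)n_t$, and so $n_t\le ge^{2t/g}$.

Arrange the universe of Lemma 2.1 in $w$ rows of at most $\lceil kq/w\rceil$ elements, with positions numbered from $0$. The instance has three ingredients.

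1. Each of the $m$ sets $F$ becomes a bin of capacity $k$.
2. An element $u$ in position $t$ becomes $n_t$ items of profit $1/n_t$. Each has size $1/n_t$ in bin $F$ if $u\in F$, and size $(1+1/g)/n_t$ otherwise.
3. There are $m-q$ *blockers*, each of profit $k$ and of size $k$ in every bin.

The total profit and the total capacity both equal $km$.

**Lemma 2.2** *The instance has width at most $w$, and $\log|I|=O(q/(gw)+\log(gq))$. If the formula is satisfiable, all items can be packed. Otherwise every packing has profit less than $(1-\beta/g)km$, where $\beta>0$ is an absolute constant.*

**Proof.** The items of one element are identical. If $t'>t$, then $(1+1/g)/n_{t'}\le1/n_t$, so the items of a row form a chain. All these items have size at most $2\le k$, so the blockers can be appended to any chain. There are at most $m+kqg\,e^{2kq/(gw)}$ items, which gives the bound on $|I|$.

Suppose that $q$ sets partition the universe. Put the items of each element in the bin of the set that covers it, and put a blocker in each remaining bin. This packs everything.

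Now let the formula be unsatisfiable. Consider a packing that omits $r$ blockers and other items of profit $\Lambda'$. Its total loss is $\Lambda=kr+\Lambda'$. A bin with a blocker holds nothing else, and exactly $q+r$ bins have no blocker. Their sets leave at least $\eta q-kr$ elements uncovered.

The items of these elements contribute at least $\eta q-kr-\Lambda'=\eta q-\Lambda$ to the packed profit, and each is packed at its larger size. Comparing the total packed size with the total capacity gives
$$(km-\Lambda)+\frac{\eta q-\Lambda}{g}\le km .$$
Hence $\Lambda\ge\eta q/(g+1)\ge\eta m/(14g)$. Any $\beta<\eta/(14k)$ will do, and we choose one with $1/\beta$ an integer. □

**Theorem 1** *Assume SH, and let $C\ge1$ and $0<\zeta<1$ be constants. No algorithm finds a $(1-\epsilon)$-approximate packing for instances of width at most $w$ in time*
$$2^{O((w/\epsilon)^C)}\,|I|^{O((w/\epsilon)^{1-\zeta})}.$$
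*This remains true under any one of the restrictions $w=1$, $\epsilon=\beta$, or $w=1/\epsilon$. In each case we may also require equal capacities and $s(i,j)\in\{p(i),(1+\epsilon/\beta)p(i)\}$.*

**Proof.** Let $\alpha=1/(2C)$. Given a formula with $N$ clauses, choose $g$ and $w$ with $gw=\Theta(N^\alpha)$, and put $\epsilon=\beta/g$. Each of the three restrictions permits such a choice. By Lemma 2.2, a $(1-\epsilon)$-approximation decides satisfiability.

We have $w/\epsilon=\Theta(N^\alpha)$ and $\log|I|\le N^{1-\alpha}\,\mathrm{polylog}\,N$. The logarithm of the total running time, including the construction, is therefore at most $O(\sqrt N)+N^{1-\alpha\zeta}\,\mathrm{polylog}\,N$. This contradicts SH. □

The case $w=1/\epsilon$ excludes, for example, an exponent $O(w+1/\epsilon)$. The reduction also limits what polynomial time can achieve.

**Proposition 1** *Assume SH and fix $\alpha>0$. No polynomial time algorithm has ratio $1-(\log n)^{-\alpha}$ on ordered instances, and none has ratio $1-\beta$ on instances of width at most $(\log n)^\alpha$.*

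**Proof.** We may assume $\alpha\le1$. Take $(g,w)=(\lceil N^{\alpha/4}\rceil,1)$ for the first statement and $(g,w)=(1,\lceil N^{\alpha/4}\rceil)$ for the second. Add items of profit and size zero, if needed, until $\log n\ge\sqrt N$. For large $N$ we then have $(\log n)^{-\alpha}\le\beta/g$ and $w\le(\log n)^\alpha$. Since $\log|I|\le N^{1-\alpha/4}\,\mathrm{polylog}\,N$, either algorithm would contradict SH. □

For MKP, in contrast, the scheme of [12] attains ratio $1-(\log n)^{-\alpha}$ in polynomial time for every $\alpha<1$.

## 3 A PTAS for Bounded Width

We assume that $1/\epsilon\ge2$ is an integer and that $n\ge2$. It suffices to lose $O(\epsilon)\mathrm{OPT}$. To *guess* a value means to try all candidates and keep the best packing found. The 2-approximation for GAP [3, 17] provides a number $\mathcal O$ with $\mathrm{OPT}\le\mathcal O\le2\,\mathrm{OPT}$, and we assume $\mathcal O>0$.

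Two items have the same *type* if they have equal profit and equal size in every bin. As in [3], we reduce to logarithmically many types. The packing step of [3] groups bins of similar capacity, which is of no use when each bin has its own sizes. We replace it with an algorithm for any instance with few types.

### 3.1 Bounding the Profit of Each Bin

**Lemma 3.1** *In time $\mathrm{poly}(|I|,1/\epsilon)$ we can compute numbers $\mu_j$ with $\sum_j\mu_j\le2\,\mathrm{OPT}/\epsilon$, and packings $A_1,\dots,A_{1/\epsilon}$ of subsets of the bins, with the following properties. Let $I_\tau$ be the instance left after deleting the bins and items of $A_\tau$.*

- *In each $I_\tau$, every set of items that fits in bin $j$ has profit at most $\mu_j$.*
- *For some $\tau$, $p(A_\tau)+\mathrm{OPT}(I_\tau)\ge(1-\epsilon)\mathrm{OPT}$.*

**Proof.** Make $1/\epsilon$ copies of the item set and process the bins in turn. For bin $j$ and each copy, find a 2-approximate knapsack solution among the items remaining in that copy. Suppose that the best of these solutions comes from copy $\tau$. Add the bin and this solution to $A_\tau$, remove its items from copy $\tau$, and let $\mu_j$ be twice its profit.

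Each $A_\tau$ is a feasible packing, which bounds $\sum_j\mu_j$. The items of $I_\tau$ were available in copy $\tau$ when bin $j$ was processed, which gives the first property.

The packings $A_\tau$ use disjoint sets of bins. For some $\tau$, therefore, a fixed optimal packing earns at most $\epsilon\,\mathrm{OPT}$ in the bins of $A_\tau$. Each item that it places elsewhere either belongs to $A_\tau$ or can keep its place in $I_\tau$. □

### 3.2 Packing Few Types

We use a standard fact, the Shapley–Folkman lemma.

**Claim 1** *Suppose that each bin has a probability distribution on an explicit list of vectors in $\mathbb Q^d$. In polynomial time we can change the probabilities, preserving the sum of the expectations, so that all but $d$ of the distributions are concentrated on one vector.*

**Proof.** The probabilities satisfy $m+d$ linear equations. A basic non-negative solution has at most $m+d$ nonzero entries, and every bin has at least one. □

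**Lemma 3.2** *For any instance with at most $d$ types, a packing of profit $(1-O(\epsilon))\mathrm{OPT}$ can be found in time $(1/\epsilon)^{O(d)}\mathrm{poly}(|I|)$.*

**Proof.** Compute $\mathcal O$ for this instance, apply Lemma 3.1, guess $\tau$, and work in $I_\tau$. Call bin $j$ *heavy* if $\mu_j>\epsilon\mathcal O/d$, and *light* otherwise. There are at most $2d/\epsilon^2$ heavy bins.

For any given set of items, we can fill the light bins to within $2\epsilon\mathcal O$ of the best possible profit. By [9], the configuration LP of GAP can be solved to within a factor $1-\epsilon$ in time $\mathrm{poly}(|I|,1/\epsilon)$. This gives each bin a distribution on sets that fit in it, with each item used at most once in expectation. Represent the sets by their type counts, apply Claim 1, and empty the at most $d$ exceptional bins. The other bins respect the supply of every type, and the emptied bins cost at most $\epsilon\mathcal O$.

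For the heavy bins, put $\theta=\epsilon^3\mathcal O/d$. A *bundle* of a type with profit $p>0$ consists of $\lceil\theta/p\rceil$ items of that type. We claim that, at a loss of $6\epsilon\mathcal O$, the heavy bins may be assumed to contain only whole bundles.

Only types with $p<\theta$ need attention, and their bundles have profit less than $2\theta$. Take an optimal packing, and regard the numbers of items of these types in the heavy bins as non-negative real variables. Require that each type keep its total and that each heavy bin respect its capacity. A vertex of this polytope has at most $d+2d/\epsilon^2$ nonzero coordinates. Rounding each down to whole bundles loses at most $2\theta\cdot3d/\epsilon^2=6\epsilon\mathcal O$.

A packing contains at most $d/\epsilon^3$ bundles. The number of relevant vectors of bundle counts is thus at most $\binom{d/\epsilon^3+d}{d}=(1/\epsilon)^{O(d)}$. Dynamic programming over the heavy bins determines which vectors they can hold. For each such vector within the supply, we fill the light bins from the remaining items. □

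### 3.3 Reducing the Number of Types

The next lemma is the linear grouping of [8], applied to chains.

**Lemma 3.3** *Suppose that the items have total profit $Q$ and are partitioned into chains, each with a single profit value. For any integer $\kappa\ge1$, we can enlarge or delete items so that each chain has at most $\kappa$ types and the optimum drops by at most $Q/\kappa$.*

**Proof.** For a chain $i_1\preceq\dots\preceq i_r$, put $b=\lfloor r/\kappa\rfloor+1$. Give $i_x$ the sizes of $i_{b\lceil x/b\rceil}$, or delete it if that index exceeds $r$. Fewer than $\kappa$ types remain.

For $x\ge b$, the modified item $i_{x-b+1}$ exists and fits wherever the original $i_x$ did. Making these substitutions in an optimal packing loses at most $b-1\le r/\kappa$ items of the chain. □

We preprocess the instance as follows. Delete the items that fit in no bin and those of profit at most $\epsilon\mathcal O/n$. The remaining profits lie in $L=O(\log(n/\epsilon))$ intervals $[2^a,2^{a+1})$, which we call *octaves*. Round each profit in such an interval down to a multiple of $\epsilon2^a$. These steps lose at most $2\epsilon\mathcal O$.

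A *class* consists of the items that lie in the same one of the $w$ chains and have the same rounded profit. There are at most $w/\epsilon$ classes per octave. By an exchange argument, some optimal packing uses an initial segment of every class. We fix such a packing.

**Theorem 2** *For $0<\epsilon\le1/2$, a $(1-\epsilon)$-approximate packing for an instance of width at most $w$ can be found deterministically in time $|I|^{O((w/\epsilon)\log(1/\epsilon))}$.*

**Proof.** If $n<1/\epsilon$, we solve the instance exactly by dynamic programming over subsets. Otherwise let $h=wL/\epsilon=O((w/\epsilon)\log n)$, which bounds the number of classes.

Following [3], guess the profit that the optimal packing draws from each class, rounded down to a multiple of $\epsilon\mathcal O/h$. There are at most $\binom{h/\epsilon+h}{h}=(1/\epsilon)^{O(h)}$ guesses. From each class keep the shortest initial segment that reaches the guessed profit. For the correct guess, all kept items can be packed together, and we have lost at most another $\epsilon\mathcal O$.

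Now raise each kept profit to the upper end of its octave. The total is at most $2\mathcal O$, and the items fall into $wL$ chains of equal profit. Lemma 3.3 with $\kappa=1/\epsilon$ leaves at most $h$ types. Lemma 3.2 then packs all kept items except for a set of raised profit $O(\epsilon\mathcal O)$. The true profit of that set is no larger. The running time is $(1/\epsilon)^{O(h)}\mathrm{poly}(|I|)$. □

## 4 The Hypothesis Is Necessary

Call a quantity *moderate* if it is bounded by a fixed polynomial in $w/\epsilon$. We wish to encode the packing problem by formulas whose size is a moderate multiple of $\log n$, or only slightly more.

There are three obstacles. The numbers may be long, the bins may be many, and even $\log n$ bins and $\log n$ types have $\log^2n$ sizes between them. We first turn the problem into a flow problem, then sample the bins, and finally replace the flow network by a short list of sparse ones.

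### 4.1 Bounding the Supply

The guess in Theorem 2 is now too expensive, so we use a coarser one. Preprocess as in Section 3.3. For each octave, guess the profit that the optimal packing draws from it, rounded up to a multiple of $\mathcal O/L$. The multipliers sum to at most $2L$, so there are at most $2^{3L}=\mathrm{poly}(n/\epsilon)$ guesses.

From each class keep the longest initial segment whose profit is at most the guess for its octave. For the correct guess this preserves the optimum. The total profit is now at most $K\mathcal O$, where $K=2w/\epsilon$.

Apply Lemma 3.3 to the classes with $\kappa=K/\epsilon$. Each octave then has a moderate number of types. There are $d=LwK/\epsilon^2$ types in all, counting empty ones, and $d$ is at most a moderate multiple of $\log n$. Finally, apply Lemma 3.1, guess $\tau$, pass to $I_\tau$, and delete the bins with $\mu_j=0$.

Scale the profits so that $\mathcal O=d$. Let $p_t$ be the profit of one item of type $t$, and let $a_t$ be the total profit of the remaining items of that type. Then
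$$\sum_t a_t\le Kd,\qquad\sum_j\mu_j\le Kd .$$
It suffices to solve this instance with additive error $O(\epsilon d)$. From now on OPT denotes its optimum. Put $\sigma=\epsilon/K$, so that $\sigma Kd=\epsilon d$.

### 4.2 Replacing Bins by Slots

Fix a bin $j$. A type $t$ is *large* for $j$ if $p_t>\sigma\mu_j$, and *small* otherwise. Its *rate* is $s(t,j)/p_t$.

Let $\phi(r)$ be the largest profit of a fractional set of small items whose size in $j$ is at most $r$. An optimal fractional knapsack solution needs only one fractional item, so $\phi(c(j))\le(1+\sigma)\mu_j$. For each integer $\ell\ge0$ with $\ell\sigma\mu_j\le\phi(c(j))$, let $r_\ell$ be the least $r\ge0$ with $\phi(r)\ge\ell\sigma\mu_j$. There are at most $1/\sigma+2$ such values.

We give the bin a collection of *slots*. Each slot has a mass, which is the profit it can hold, a size, and a set of types that it accepts.

1. For each large type $t$ with $p_t\le\mu_j$, there are $1/\sigma$ slots of mass $p_t$ and size $s(t,j)$. They accept only $t$.
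2. For each $r_\ell$ and each integer $0\le x\le\sigma^{-2}$, there are $\sigma^{-3}$ slots of mass $\sigma^3\mu_j$ and size $x\sigma^4r_\ell$. They accept the small types of rate at most $x\sigma r_\ell/\mu_j$.

The types in the first rule lie in $O(\log(1/\sigma))$ octaves. Hence every bin has at most $D$ slots, for a moderate $D$.

An *option* for bin $j$ is a set of its slots with total size at most $c(j)$ and total mass at most $\mu_j$. For a choice $o=(o_j)$ of options, let $V(o)$ be the value of a maximum flow from the types to the chosen slots. Type $t$ supplies at most $a_t$, and each slot receives at most its mass from the types that it accepts.

**Lemma 4.1** *Some choice $o$ has $V(o)\ge\mathrm{OPT}-5\epsilon d$. From any choice $o$, we can compute in polynomial time a packing of profit at least $V(o)-\epsilon d$.*

**Proof.** Consider bin $j$ in an optimal packing. It has fewer than $1/\sigma$ large items, and we give each its own slot. Let $v$ be the indicator vector of its small items, and let $r$ be their total size. For $\ell=\lfloor\phi(r)/(\sigma\mu_j)\rfloor$ we have $r_\ell\le r$ and $\phi(r)-\phi(r_\ell)\le\sigma\mu_j$.

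Let $u$ be a fractional set attaining $\phi(r_\ell)$. The positive part of $v-u$ has size at least $r-r_\ell$, so it contains a fractional set $z$ of exactly that size. Then $u+z$ is a fractional set of size at most $r$, and hence $p(z)\le\sigma\mu_j$. Removing $z$ from $v$ leaves size $r_\ell$.

Next discard the items of rate above $r_\ell/(\sigma\mu_j)$, which have profit at most $\sigma\mu_j$. Round the other rates up to multiples of $\sigma r_\ell/\mu_j$. (If $r_\ell=0$, all remaining rates are already zero.) The size becomes at most $(1+\sigma)r_\ell$. Scaling the set by $1-\sigma$ brings it back to at most $r_\ell$, at a loss of at most $\sigma\mu_j$.

Finally, round the profit at each of the $\sigma^{-2}+1$ rates down to a multiple of $\sigma^3\mu_j$, losing at most $2\sigma\mu_j$. What remains exactly fills slots of the second kind. With the slots of the large items, these form an option. The loss over all bins is at most $5\sigma\sum_j\mu_j\le5\epsilon d$.

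For the second statement, take a maximum flow in which each type fills its slots of the first kind, one after another, before supplying any other slot. Such a flow exists because these slots accept no other type. Each of them receives a whole item or nothing. The rest of the flow assigns the remaining items fractionally to bins where they are small, within the remaining capacities.

The rounding of Shmoys and Tardos [17] turns a fractional assignment into an integral one of at least the same profit. It uses only item-bin pairs of the fractional assignment, and each bin becomes feasible after the removal of one item. These removals cost at most $\sum_j\sigma\mu_j\le\epsilon d$. □

### 4.3 Sampling the Bins

Put $\lambda=\sigma^3/15$, and let $H$ be the set of bins with $\mu_j\ge\lambda$. Give these bins weight $\omega_j=1$. Independently for each other bin, set $\omega_j=\lambda/\mu_j$ with probability $\mu_j/\lambda$, and $\omega_j=0$ otherwise. Define $V_\omega(o)$ like $V(o)$, but with the mass of every slot of bin $j$ multiplied by $\omega_j$.

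**Lemma 4.2** *With probability at least $9/10$, we have $\sum_j\omega_j\mu_j\le2Kd$ and the following holds. Given any $o$ with $V_\omega(o)\ge\max V_\omega-2\epsilon d$, we can compute a choice $o'$ with $V(o')\ge\max V-8\epsilon d$ in time $2^{O(D)}\mathrm{poly}(|I|,d)$.*

**Proof.** Fix options $o_H$ for the bins in $H$. Allow every other bin to choose a distribution on its options, and multiply the weighted mass of each slot by the probability that the slot is chosen. Let $\Phi_\omega(o_H)$ be the largest flow obtainable in this way. It is the value of a linear program with at most $2^D$ options per bin. Define $\Phi_1$ in the same way with all weights equal to one. Clearly $V_\omega(o)\le\Phi_\omega(o_H)$ and $V(o)\le\Phi_1(o_H)$.

For either choice of weights, an LP solution can be rounded to actual options at a loss of at most $\lambda d\le\epsilon d$. Suppose that slot $e$ is chosen with probability $\pi_e$ and receives the flow vector $f_e\in\mathbb Q^d$. To each option in the support of a bin's distribution, attach the sum of $f_e/\pi_e$ over its slots. This is a flow that the option can receive, and its expectation is the flow into the bin. Apply Claim 1 and give the exceptional bins the empty option. Each was receiving at most $\lambda$.

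To compare $\Phi_\omega$ with $\Phi_1$, we pass to the dual. For $y\in[0,1]^d$, let $\gamma(o_j,y)$ be the sum, over the slots of $o_j$, of the mass times the largest $y_t$ among the accepted types (zero if there are none). Let $\gamma_j(y)\le\mu_j$ be its maximum over the options of bin $j$. Flow duality and the minimax theorem give
$$\Phi_\omega(o_H)=\min_{y\in[0,1]^d}\Big[\sum_t(1-y_t)a_t+\sum_{j\in H}\gamma(o_j,y)+\sum_{j\notin H}\omega_j\gamma_j(y)\Big],$$
and likewise for $\Phi_1$.

Rounding the coordinates of $y$ down to multiples of $\sigma$ increases the bracket by at most $\sigma Kd=\epsilon d$. There are at most $e^{d/\sigma}$ rounded vectors. For each of them, the last sum has independent terms in $[0,\lambda]$ and mean $\sum_{j\notin H}\gamma_j(y)\le Kd$. By the Chernoff bound, it deviates from its mean by more than $\epsilon d$ with probability at most
$$2\exp\big(-\epsilon^2d/(3K\lambda)\big)\le2e^{-5d/\sigma}.$$
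The same bound applies to $\sum_j\omega_j\mu_j$. With probability at least $9/10$, none of these deviations occurs. Then $\sum_j\omega_j\mu_j\le2Kd$, and $|\Phi_\omega(o_H)-\Phi_1(o_H)|\le2\epsilon d$ for every $o_H$.

In that case $\max V_\omega\ge\max\Phi_\omega-\epsilon d\ge\max V-3\epsilon d$. The given $o$ therefore satisfies
$$\Phi_1(o_H)\ge V_\omega(o)-2\epsilon d\ge\max V-7\epsilon d .$$
We obtain $o'$ by solving the LP for $\Phi_1(o_H)$ and rounding it. □

We abandon the current guess if $\sum_j\omega_j\mu_j>2Kd$. Otherwise at most $2Kd/\lambda$ bins have positive weight.

### 4.4 Sparsifying Matchings

For a bipartite graph $G$ and a set $X$ of left vertices, let $\nu_G(X)$ be the size of a largest matching whose left endpoints lie in $X$. Single subgraphs that approximately preserve all such matchings are related to the matching covers of [11], which can require a superlinear number of edges. For our purpose a list of subgraphs is enough. The proof combines a short encoding, in the spirit of Kleitman and Winston [14], with an auction built from maximal matchings, as in [1].

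**Lemma 4.3** *Let $G$ be a bipartite graph on at most $Z$ vertices, and let $B$ and $k$ be positive integers. We can list at most $(e(k+1))^{B^3Z/k}$ subgraphs, each with at most $B^3kZ$ edges, such that for every $X$ some listed subgraph $G'$ has $\nu_{G'}(X)\ge\nu_G(X)-2Z/B$. The time per subgraph is $\mathrm{poly}(Z,B,k)$.*

**Proof.** We first build a family $\mathcal F$ with the following property: for all sets $X'$ of left vertices and $Y'$ of right vertices, some member contains a maximal matching of $G[X'\cup Y']$.

Order the vertices. A member of $\mathcal F$ is specified by non-negative integers $f_u$, one for each left vertex, whose sum is at most $Z/k$. Start with all right vertices available, and process the left vertices in order. For $u$, make its first $kf_u$ available neighbors unavailable, and keep the edges from $u$ to the next $k$ available neighbors, or to as many as remain. There are at most $(e(k+1))^{Z/k}$ members, each with at most $kZ$ edges.

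Given $X'$ and $Y'$, run the greedy matching algorithm alongside this process. If $u\in X'$ has an unmatched neighbor in $Y'$, match it to the first one. If that neighbor is the $x$th available neighbor of $u$, set $f_u=\lfloor(x-1)/k\rfloor$. In all other cases set $f_u=0$. Unmatched vertices of $Y'$ always stay available, and every greedy edge is kept. No vertex becomes unavailable twice, so $\sum_uf_u\le Z/k$. This proves the property.

Our list consists of all unions of $B^3$ members of $\mathcal F$. Fix $X$. We maintain a matching, initially empty, and prices $\pi(v)$ on the right vertices, initially zero. For $u\in X$, let $\ell(u)$ be the minimum of $B$ and the prices of its neighbors. Call $u$ *active* if it is unmatched and $\ell(u)<B$.

While more than $Z/B$ vertices are active, choose a value $\ell<B$ shared by a set $X'$ of more than $Z/B^2$ of them. Let $Y'$ be the set of right vertices of price $\ell$. Take a maximal matching of $G[X'\cup Y']$ from a member of $\mathcal F$. Insert its edges, remove the old edges at their right endpoints, and raise the prices of those endpoints by one.

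Each $u\in X'$ either raises a price itself or, by maximality, sees $\ell(u)$ increase. Since $\sum_v\pi(v)+\sum_u\ell(u)\le BZ$, there are at most $B^3$ rounds. The final matching thus lies in a listed subgraph.

At the end, unmatched right vertices have price zero, and every matching edge $uv$ has $\pi(v)\le\ell(u)+1$. Along an augmenting path from an inactive vertex, the prices start at $B$, fall by at most one per step, and end at zero. Such a path has more than $B$ vertices. Hence any family of disjoint augmenting paths has at most $Z/B$ paths from inactive vertices and at most $Z/B$ from active ones. The matching has size at least $\nu_G(X)-2Z/B$. □

### 4.5 Calling the 3SAT Algorithm

**Lemma 4.4** *Suppose that 3SAT with at most $N$ clauses can be solved in time $T(N)$. There is a moderate $P$ such that, with $M=P\log n$ and for every integer $k\ge1$, a $(1-\epsilon)$-approximate packing can be found with probability at least $2/3$ in time*
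$$2^{P}\cdot2^{M\log(2k)/k}\cdot T(kM)\cdot\mathrm{poly}(|I|,k).$$

**Proof.** By Lemmas 4.1 and 4.2, it suffices to maximize $V_\omega$ with additive error $2\epsilon d$ and then rescale $\epsilon$.

Put $\theta=\sigma\lambda/(3D)$. Build a bipartite graph $G$ with $\lfloor a_t/\theta\rfloor$ right vertices for each type $t$, and $\lfloor\omega_jb/\theta\rfloor$ left vertices for each slot of mass $b$ in bin $j$. Join the vertices of a slot to those of the types that it accepts. The number of vertices is at most $Z=3DKd/\theta$, a moderate multiple of $d$.

Let $X_o$ be the set of vertices of the slots chosen by $o$. The types and the slots of bins with positive weight number at most $3DKd/\lambda$ in total. Rounding their capacities down to multiples of $\theta$ changes every cut by at most $\epsilon d$. Therefore
$$V_\omega(o)-\epsilon d\le\theta\,\nu_G(X_o)\le V_\omega(o).$$
Apply Lemma 4.3 with the moderate value $B=\lceil2Z\theta/(\epsilon d)\rceil$. It now suffices to maximize $\nu_{G'}(X_o)$ over all $o$ and all listed subgraphs $G'$.

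For a fixed $G'$ and a target value, build a circuit with one input for each edge of $G'$ and one for each slot of a bin with positive weight. It checks that the selected edges form a matching, use only selected slots, and reach the target number. These tests need linearly many gates.

The circuit also checks that the selected slots of each bin form an option. This amounts to two linear inequalities in at most $D$ binary variables. By a theorem of Frank and Tardos [10], each can be replaced in polynomial time by an equivalent inequality whose coefficients are integers of $\mathrm{poly}(D)$ bits. So each bin needs a moderate number of gates, whatever the length of the input numbers.

For a suitable moderate $P$, the circuit becomes a 3CNF formula with at most $kM$ clauses, and the list has at most $2^{M\log(2k)/k}$ members. We try all targets and recover a satisfying assignment by fixing one variable at a time. If the 3SAT algorithm is randomized, we reduce its error by repetition. □

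**Theorem 3** *If SH fails, instances of width at most $w$ have a randomized $(1-\epsilon)$-approximation with running time $2^{\mathrm{poly}(w/\epsilon)}\mathrm{poly}(|I|)$. If 3SAT can be solved in time $2^{o(N)}$, they have one with running time $f(w,\epsilon)\,\mathrm{poly}(|I|)$ for some function $f$.*

**Proof.** Suppose that $T(N)=2^{O(N^{1-\zeta})}$ with $0<\zeta<1$. Take $k=\lceil M^\zeta\rceil$ in Lemma 4.4 and put $\delta=\zeta^2$. The two middle factors are $2^{O(M^{1-\delta})}$. Distinguishing whether $\log n$ exceeds $P^{1/\delta}$ gives $M^{1-\delta}\le\log n+P^{1/\delta}$. This proves the first statement.

For the second, choose $k$, depending only on $w$ and $\epsilon$, so that $P\log(2k)/k\le1$. The second factor is then at most $n$. For fixed $w$ and $\epsilon$ we have $T(kP\log n)=n^{o(1)}$. □

The reduction of Section 2 applies equally to randomized algorithms. Combining it with Theorem 3 gives the promised equivalence.

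**Theorem 4** *For bounded-error randomized algorithms, the following are equivalent.*

1. *3SAT can be solved in time $2^{O(N^{1-\zeta})}$ for some $\zeta>0$.*
2. *Ordered instances have an approximation scheme with running time $2^{\mathrm{poly}(1/\epsilon)}|I|^{O((1/\epsilon)^{1-\zeta})}$ for some $0<\zeta<1$.*
3. *There is an approximation scheme that, on instances of any width $w$, runs in time $2^{\mathrm{poly}(w/\epsilon)}\mathrm{poly}(|I|)$.*

## 5 Conclusions

For ordered instances and under SH, the remark in [3] that logarithmically many values seem necessary is essentially correct. Suppose that a reduction running in time $2^{\mathrm{poly}(1/\epsilon)}\mathrm{poly}(|I|)$ could bring the number of types down to $\mathrm{poly}(1/\epsilon)(\log n)^{1-\zeta}$ at a loss of $O(\epsilon)\mathrm{OPT}$. Lemma 3.2 would then give a scheme that Theorem 1 forbids.

We do not know whether the factor $\log(1/\epsilon)$ can be removed from the exponent in Theorem 2, or whether the sampling in Section 4.3 can be made deterministic. The latter would extend Theorem 4 to deterministic algorithms.
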